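# A Short Proof of the Importance Sampling Bound for Site-Dependent Sequence Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathews and Schmidler showed that the transition probability between two closely related sequences under a context-dependent substitution model can be estimated by importance sampling, with a sample size exponential only in the number of observed mutations. We give a short proof of their $\chi^2$ bound. The second moment of the normalized weight is a ratio of entries of three matrix exponentials, and each of the matrices is dominated entrywise by one in which the sites do not interact. This reduces the problem to a Taylor estimate at a single site. The resulting constant is independent of the elapsed time and polynomial in the context size. The same estimate also yields their comparison with the orderings of the observed mutations, and their lower bound.

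## 1. Introduction

### 1.1. Problem

Let $\mathscr A$ be an alphabet with $q+1\ge2$ letters, and let a sequence in $\mathscr A^n$ evolve by single-letter substitutions. In state $\mathbf z$, site $i$ changes to the letter $b\ne z_i$ at rate

$$
\gamma_i(b;z_i)\,\phi(b;\tilde z_i). \tag{1}
$$

Both factors are positive, and $\tilde z_i$ lists the letters in the *context* of $i$, which consists of $i$ and at most $k$ other sites. Write $\tilde Q$ for the rate matrix of this dependent site model (DSM). Setting $\phi\equiv1$ gives an independent site model (ISM), with rate matrix $Q$. Given sequences $\mathbf x,\mathbf y$ at Hamming distance $r$ and a time $T>0$, the task is to approximate

$$
\tilde p=e^{T\tilde Q}(\mathbf x,\mathbf y).
$$

The ISM probability $p=e^{TQ}(\mathbf x,\mathbf y)$ is a product over sites, but $\tilde p$ in general is not. Inference under DSMs has therefore often used Markov chain Monte Carlo over substitution histories [6, 7, 12]. Mathews and Schmidler [9] proposed drawing histories from the ISM and reweighting them. Their main theorem bounds the $\chi^2$-divergence between the two endpoint-conditioned laws. When $T=O(r/n)$ and $r^2\le n$, it gives a sample size that is exponential in $r$ and free of $n$.

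The obstacle is that a history may contain arbitrarily many jumps, so the weights can be unbounded. The proof in [9] divides the paths into $r!$ classes and compares their masses. It then bounds the moment generating function of the jump count and the probability of exactly $r$ jumps. This takes six lemmas, supported by five more in an appendix. The later analysis of sequential Monte Carlo in [11] also uses a moment generating function bound for the jump count.

We compare matrices instead. One entrywise inequality covers paths of all lengths, and the proof needs neither the classes nor any estimate on the distribution of the jump count.

Two ingredients come from [9]. One substitution changes the total exit rate by a bounded amount (Lemma 1 there), and paths with exactly $r$ jumps suffice for the denominator (Lemma 3 there; see also [10, Lemma 1]). Our Taylor estimate plays the role of the single-site series bounds in their Appendix A.2. The ordering weights and the island example used in Sections 4.3 and 4.4 are also theirs.

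The remaining tools are standard. Tilted generators are described in [2], and a matrix formula for the $\chi^2$-divergence of unconditioned jump processes appears, for example, in [3, Proposition 2]. For Kronecker sums see [5], and for the role of shortest paths at small times see [8, 13]. Everything we use is proved below.

Section 2 fixes notation, Section 3 states the results, Section 4 proves them, and Section 5 concludes. Theorems 1–3 are numbered to match their counterparts in [9].

## 2. Background and Notation

### 2.1. Notation

Let $\mathcal S=\{i:x_i\ne y_i\}$, so that $r=|\mathcal S|=d_{\mathrm H}(\mathbf x,\mathbf y)$. Let $\gamma_{\min},\gamma_{\max},\phi_{\min},\phi_{\max}$ be the extreme values of the two factors in (1), and put $\gamma_\star=\gamma_{\max}/\gamma_{\min}$ and $\phi_\star=\phi_{\max}/\phi_{\min}$. As in [9] (see the proof of Lemma 1 there), each site belongs to at most $k+1$ contexts, including its own.

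A *path* $\mathcal P=(\mathbf x_t)_{0\le t\le T}$ is specified by jump times $0<t^1<\dots<t^m<T$ and states $\mathbf x=\mathbf x^0,\dots,\mathbf x^m=\mathbf y$, with consecutive states differing at exactly one site. Let $\nu$ be counting measure on $m$ and the states, times Lebesgue measure on the jump times.

Consider any matrix $M$ indexed by $\mathscr A^n$ whose off-diagonal entries are nonnegative and vanish at Hamming distance greater than one. Its rows need not sum to zero. Define

$$
W_M(\mathcal P)=\prod_{j=1}^m M(\mathbf x^{j-1},\mathbf x^j)\,\exp\Big(\int_0^T M(\mathbf x_t,\mathbf x_t)\,dt\Big).
$$

If $\Delta$ is the diagonal part of $M$, iterating Duhamel's formula $e^{TM}=e^{T\Delta}+\int_0^Te^{t\Delta}(M-\Delta)e^{(T-t)M}\,dt$ gives the usual path expansion

$$
e^{TM}(\mathbf x,\mathbf y)=\int W_M\,d\nu. \tag{2}
$$

In particular, $e^{TM}(\mathbf x,\mathbf y)$ is nondecreasing in every entry of $M$.

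The *Kronecker sum* of matrices $B_1,\dots,B_n$ indexed by $\mathscr A$ is $B=\sum_i I\otimes\dots\otimes B_i\otimes\dots\otimes I$. Thus $B(\mathbf z,\mathbf z)=\sum_iB_i(z_i,z_i)$, and $B(\mathbf z,\mathbf z')=B_i(z_i,z_i')$ when $\mathbf z$ and $\mathbf z'$ differ exactly at $i$. The summands commute, so

$$
e^{TB}(\mathbf x,\mathbf y)=\prod_{i=1}^n e^{TB_i}(x_i,y_i). \tag{3}
$$

### 2.2. Importance Sampling

The endpoint-conditioned DSM and ISM have densities $\pi=W_{\tilde Q}/\tilde p$ and $\mu=W_Q/p$ with respect to $\nu$. One can sample from $\mu$ site by site [4]. For independent draws $\mathcal P^{(1)},\dots,\mathcal P^{(N)}$ from $\mu$, the estimator of [9] is

$$
\hat p=\frac pN\sum_{j=1}^N\frac{W_{\tilde Q}(\mathcal P^{(j)})}{W_Q(\mathcal P^{(j)})}
=\frac{\tilde p}N\sum_{j=1}^N\frac{\pi(\mathcal P^{(j)})}{\mu(\mathcal P^{(j)})}. \tag{4}
$$

Write $L^s(\pi,\mu)=\mathbb E_\mu[(\pi/\mu)^s]$, so that $\chi^2(\pi\|\mu)=L^2(\pi,\mu)-1$. For $\epsilon\in(0,1)$, let $N^\star(\epsilon)$ be the least $N$ for which $|\hat p-\tilde p|\le\epsilon\tilde p$ with probability at least $3/4$. The ratio $\hat p/\tilde p$ has mean one and variance $\chi^2(\pi\|\mu)/N$, so Chebyshev's inequality gives

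$$
N^\star(\epsilon)\le\big\lceil 4\epsilon^{-2}L^2(\pi,\mu)\big\rceil. \tag{5}
$$

## 3. Main Results

The upper bound on the sample size concerns the regime studied in [9].

**Assumption 1.** We have $r^2\le n$, and $T\le Cr/n$ for a fixed constant $C$.

The divergence bound itself needs no such assumption. Set

$$
\rho=2q\gamma_{\max}\big[(1+\phi_{\max})^2+k(\phi_{\max}-\phi_{\min})\big],
\qquad
\mathcal E=\gamma_\star\rho\,rT+\rho^2(n-r)T^2 .
$$

**Theorem 1.** *For all $n$, all $\mathbf x,\mathbf y\in\mathscr A^n$ and all $T>0$,*

$$
\chi^2(\pi\|\mu)\le\phi_\star^{2r}e^{4\mathcal E}-1\le\phi_\star^{2r}\exp\big(c\,(rT+(n-r)T^2)\big)-1,
$$

*where*

$$
c=4\max\{\gamma_\star\rho,\rho^2\}=O\big([\phi_\star^2+k(\phi_\star-1)]^2\big)=O\big(\phi_\star^{2k+4}\big).
$$

*Under Assumption 1, the estimator (4) is therefore a randomized approximation scheme with $N^\star(\epsilon)=O(\phi_\star^{2r}e^{c'}\epsilon^{-2})$, where $c'=(C+C^2)c$.*

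Since $2k+4\le4(k+1)$, this contains Theorem 1 of [9], where $c$ and $c'$ are $O(\phi_\star^{4(k+1)})$. The implied constants in our estimate of $c$ depend only on $q$, $\gamma_{\max}$, $\gamma_\star$ and an upper bound for $\phi_{\min}$. The explicit constants in [9] also depend on the alphabet, the ISM rates and the scale of $\phi$, and in addition on $T$. Remark 1 shows that dependence on the scale is unavoidable.

Exponential growth in $r$ does occur, as the following example from [9] shows.

**Definition 1 (Island problem).** Take the DNA alphabet and $\gamma_i\equiv1$, and fix a positive $\lambda\ne1$. In the *CpG model*, the multiplier is $\lambda$ at both sites of an adjacent pair $\mathtt{CG}$ and is $1$ elsewhere. For even $r$ with $2\le r\le n/2$, let $\mathbf x$ consist of $r/2$ copies of $\mathtt{TCAT}$ and $\mathbf y$ of $r/2$ copies of $\mathtt{TTGT}$, identically padded to length $n$ with the letter $\mathtt T$.

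**Theorem 2.** *In the island problem, suppose that $r=o(n)$ and $T=O(r/n)$ as $n\to\infty$. Then $D_{\mathrm{KL}}(\pi\|\mu)=\Theta(r)$, and*

$$
N^\star(\epsilon)\ge\tfrac9{16}(1-\epsilon)\,e^{(\eta-o(1))r},
\qquad \eta=\tfrac12\log\frac{2(1+\lambda)}{(1+\sqrt\lambda)^2}>0 .
$$

In [9] the divergence estimate is proved for $r\le n^{1/3}$. The conclusion about sample size is drawn there from [1] and is conditional on concentration of the log weights. Theorem 2 needs no such condition.

## 4. Proofs of Main Results

### 4.1. Approach

We write $L^2(\pi,\mu)=Z_0Z_2/Z_1^2$, where each $Z_s$ is an entry of a matrix exponential $e^{TM_s}$. We normalize $M_s$ so that its diagonal vanishes at $\mathbf y$. The diagonal entry at $\mathbf z$ is then at most a constant times $d_{\mathrm H}(\mathbf z,\mathbf y)$. Hamming distance is a sum over sites, so $M_s$ lies below a Kronecker sum and (3) applies.

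Section 4.2 contains the whole proof of Theorem 1. Sections 4.3 and 4.4 reuse its estimates for the other two theorems.

### 4.2. Proof of Theorem 1

For $s\in[0,2]$, put $V_s(\mathbf z)=(1-s)Q(\mathbf z,\mathbf z)+s\tilde Q(\mathbf z,\mathbf z)$. Define $M_s$ by

$$
M_s(\mathbf z,\mathbf z)=V_s(\mathbf z)-V_s(\mathbf y),
\qquad
M_s(\mathbf z,\mathbf z')=\gamma_i(z_i';z_i)\,\phi(z_i';\tilde z_i)^s
$$

when $\mathbf z$ and $\mathbf z'$ differ exactly at $i$, with all other entries zero. Let

$$
Z_s=e^{TM_s}(\mathbf x,\mathbf y),
\qquad
\kappa=q\gamma_{\max}\big[1+2\phi_{\max}+2k(\phi_{\max}-\phi_{\min})\big].
$$

**Lemma 1.** *For $s\in[0,2]$ and $\mathbf z\in\mathscr A^n$,*

$$
L^s(\pi,\mu)=\frac{Z_s}{Z_0^{1-s}Z_1^s}
\qquad\text{and}\qquad
|M_s(\mathbf z,\mathbf z)|\le\kappa\,d_{\mathrm H}(\mathbf z,\mathbf y).
$$

*Proof.* The matrices $M_0$ and $M_1$ differ from $Q$ and $\tilde Q$ by multiples of the identity. Hence $\mu=W_{M_0}/Z_0$ and $\pi=W_{M_1}/Z_1$. Since $W_{M_0}^{1-s}W_{M_1}^s=W_{M_s}$, the identity follows from (2).

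Now change one letter of $\mathbf z$. The exit rate of that site changes by at most $q\gamma_{\max}$ under $Q$, and by at most $q\gamma_{\max}\phi_{\max}$ under $\tilde Q$. Under $Q$ no other site is affected. Under $\tilde Q$ at most $k$ others are affected, each by at most $q\gamma_{\max}(\phi_{\max}-\phi_{\min})$. Because $|1-s|\le1$ and $s\le2$, the value of $V_s$ changes by at most $\kappa$. Passing from $\mathbf z$ to $\mathbf y$ one letter at a time proves the inequality. ∎

For fixed $s$, define nonnegative matrices $B_i$ indexed by $\mathscr A$ by

$$
B_i(b,b')=\phi_{\max}^s\,\gamma_i(b';b)\quad(b'\ne b),
\qquad
B_i(b,b)=\kappa\,\mathbb 1\{b\ne y_i\}.
$$

Their Kronecker sum $B$ has diagonal entries $\kappa\,d_{\mathrm H}(\mathbf z,\mathbf y)$. Lemma 1 and $\phi\le\phi_{\max}$ therefore give

$$
M_s\le B\quad\text{entrywise.} \tag{6}
$$

**Lemma 2.** *We have $e^{TB_i}(x_i,y_i)\le\beta_ie^{\delta_i}$, where*

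$$
(\beta_i,\delta_i)=
\begin{cases}
\big(TB_i(x_i,y_i),\ \gamma_\star\rho T\big), & i\in\mathcal S,\\
\big(1,\ \rho^2T^2\big), & i\notin\mathcal S.
\end{cases}
$$

*Proof.* Since $\phi_{\max}^s\le1+\phi_{\max}^2$, the row sums of $B_i$ are at most $\kappa+q\gamma_{\max}\phi_{\max}^s\le\rho$. Those of $B_i^l$ are thus at most $\rho^l$. Expand $e^{TB_i}$ in its Taylor series.

If $x_i=y_i$, the linear term vanishes, so the entry is at most $e^u-u$ with $u=\rho T$. This is at most $e^{u^2}$: for $u\ge1$ that is clear, and for $u\le1$ it follows from $e^u\le1+u+u^2$.

If $x_i\ne y_i$, the constant term vanishes. Every entry in column $y_i$ of $B_i$ is at most $\gamma_\star B_i(x_i,y_i)$. Writing $B_i^l=B_i^{l-1}B_i$ gives $B_i^l(x_i,y_i)\le\rho^{l-1}\gamma_\star B_i(x_i,y_i)$ for $l\ge2$. As $\gamma_\star\ge1$,

$$
e^{TB_i}(x_i,y_i)\le\beta_i\sum_{l\ge1}\frac{(\gamma_\star\rho T)^{l-1}}{l!}\le\beta_ie^{\gamma_\star\rho T}. \qquad ∎
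$$

*Proof of Theorem 1.* Let $\Gamma=\prod_{i\in\mathcal S}T\gamma_i(y_i;x_i)$. Then $\prod_i\beta_i=\phi_{\max}^{sr}\Gamma$ and $\sum_i\delta_i=\mathcal E$. By (6), the monotonicity in (2), the product formula (3) and Lemma 2,

$$
Z_s\le\prod_{i=1}^ne^{TB_i}(x_i,y_i)\le\phi_{\max}^{sr}\,\Gamma\,e^{\mathcal E}. \tag{7}
$$

For a lower bound, restrict (2) to *minimal* paths, in which each site of $\mathcal S$ jumps once and no other site jumps. These are parametrized by their jump times in $(0,T)^{\mathcal S}$, so they have $\nu$-measure $T^r$. They stay within distance $r$ of $\mathbf y$, so the exponential factor in $W_{M_s}$ is at least $e^{-\kappa rT}\ge e^{-\mathcal E}$. Hence

$$
Z_s\ge\phi_{\min}^{sr}\,\Gamma\,e^{-\mathcal E}. \tag{8}
$$

Combining Lemma 1 with (7) and (8),

$$
L^2(\pi,\mu)=\frac{Z_0Z_2}{Z_1^2}
\le\frac{\Gamma e^{\mathcal E}\cdot\phi_{\max}^{2r}\Gamma e^{\mathcal E}}{(\phi_{\min}^r\Gamma e^{-\mathcal E})^2}
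=\phi_\star^{2r}e^{4\mathcal E}.
$$

For the order of $c$, substitute $\phi_{\max}=\phi_{\min}\phi_\star$ to get

$$
\rho\le2q\gamma_{\max}(1+\phi_{\min})^2\big[\phi_\star^2+k(\phi_\star-1)\big].
$$

The bracket is at least $1$, and it is at most $\phi_\star^{k+2}$ by Bernoulli's inequality. Finally, Assumption 1 gives $rT+(n-r)T^2\le C+C^2$, and (5) yields the sample size. ∎

**Remark 1.** Take one site, two letters, $\mathbf x=\mathbf y$, $\gamma_1\equiv1$ and $\phi\equiv\lambda$. Then $Z_s=\cosh(\lambda^sT)$, so $\log L^2(\pi,\mu)=\tfrac12(\lambda^2-1)^2T^2+O(T^4)$ as $T\to0$. Any valid $c$ is thus at least $\tfrac12(\lambda^2-1)^2$, although $\phi_\star=1$. So $c$ must depend on the scale of $\phi$, and the fourth power of $\phi_{\max}$ in $\rho^2$ cannot be lowered.

### 4.3. Comparison with the Orderings of the Observed Mutations

For $\tau\in(0,T)^{\mathcal S}$ with distinct coordinates, let $\Phi(\tau)$ be the product of the $r$ multipliers along the minimal path with jump times $\tau$. It depends only on the order of the times. Let $U$ be the uniform law on orderings of $\mathcal S$, and let $\tilde\Phi$ be the law proportional to $\Phi$. Put

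$$
H_s=\mathbb E_U[\Phi^s]=T^{-r}\int_{(0,T)^{\mathcal S}}\Phi(\tau)^s\,d\tau,
\qquad\text{so that}\qquad
L^s(\tilde\Phi,U)=H_s/H_1^s .
$$

Theorem 3 of [9] bounds $L^2(\pi,\mu)$ above in terms of $L^2(\tilde\Phi,U)$. The following version, with different constants, is two-sided and covers all $s\in[0,2]$.

**Theorem 3.** *Let $\theta=\phi_\star^{2(k+1)}$. For all $T>0$ and $s\in[0,2]$,*

$$
\big|\log L^s(\pi,\mu)-\log L^s(\tilde\Phi,U)\big|\le6\theta\mathcal E .
$$

*In particular, $L^2(\pi,\mu)\le\phi_\star^{r}e^{6\theta\mathcal E}$.*

*Proof.* We show that

$$
e^{-\mathcal E}\le\frac{Z_s}{\Gamma H_s}\le e^{(1+\theta)\mathcal E}. \tag{9}
$$

The lower bound is the proof of (8), with $\Phi(\tau)$ kept instead of being replaced by $\phi_{\min}^r$.

For the upper bound, view a path as an $n$-tuple of single-site paths $\mathcal P_i$. Apart from the null set of simultaneous jumps, $\nu$ is the product of the single-site measures, and $W_B(\mathcal P)=\prod_iW_{B_i}(\mathcal P_i)$. If $\mathcal P_i$ has at most one jump, then

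$$
W_{B_i}(\mathcal P_i)=1\quad(i\notin\mathcal S),
\qquad
W_{B_i}(\mathcal P_i)=e^{\kappa\tau_i}\beta_i/T\quad(i\in\mathcal S), \tag{10}
$$

where $\tau_i$ is the jump time. These single-site paths have total weight at least $\beta_i$. By (2) and Lemma 2, those with two or more jumps have total weight at most $\beta_i(e^{\delta_i}-1)$.

Fix $J\subseteq\{1,\dots,n\}$, and consider paths for which $J$ is the set of sites that jump at least twice. Such a path determines $\tau_i$ for $i\in\mathcal S\setminus J$. Choose $\tau_i$ for $i\in\mathcal S\cap J$ arbitrarily, avoiding ties. The minimal path with times $\tau$ agrees with $\mathcal P$ outside $J$, and at most $(k+1)|J|$ contexts meet $J$. So all but at most $(k+1)|J|$ jumps of the minimal path also occur in $\mathcal P$, with the same multiplier. Each ratio $\phi/\phi_{\max}$ lies in $[\phi_\star^{-1},1]$, and therefore

$$
\prod_{\text{jumps of }\mathcal P}\frac{\phi}{\phi_{\max}}\le\phi_\star^{(k+1)|J|}\,\frac{\Phi(\tau)}{\phi_{\max}^r}.
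$$

Since the diagonal of $M_s$ is at most that of $B$, the ratio $W_{M_s}/W_B$ is at most the $s$th power of the left side. Thus

$$
W_{M_s}(\mathcal P)\le\theta^{|J|}\phi_{\max}^{-sr}\,\Phi(\tau)^s\prod_iW_{B_i}(\mathcal P_i).
$$

Average this inequality uniformly over the freely chosen times, and integrate over the paths with the given $J$. Outside $J$, use (10) and $e^{\kappa\tau_i}\le e^{\kappa T}$. The $r$ time integrals, each with its factor $1/T$, produce $H_s$. The paths at sites in $J$ do not enter $\Phi(\tau)$, so they integrate separately. Recalling that $\prod_i\beta_i=\phi_{\max}^{sr}\Gamma$, we find that $J$ contributes at most

$$
e^{\kappa rT}\,\Gamma H_s\prod_{i\in J}\theta(e^{\delta_i}-1)
$$

to $Z_s$. Summing over $J$ and applying Bernoulli's inequality gives

$$
\frac{Z_s}{\Gamma H_s}\le e^{\mathcal E}\prod_{i=1}^n\big[1+\theta(e^{\delta_i}-1)\big]\le e^{\mathcal E}\prod_{i=1}^ne^{\theta\delta_i}=e^{(1+\theta)\mathcal E},
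$$

which proves (9).

The numbers $\ell_s=\log(Z_s/(\Gamma H_s))$ thus lie in a common interval of length at most $3\theta\mathcal E$. By Lemma 1 and $H_0=1$, the difference in the theorem equals $(\ell_s-\ell_1)+(1-s)(\ell_1-\ell_0)$. Its absolute value is at most $6\theta\mathcal E$. The last assertion follows from $H_2\le\phi_{\max}^rH_1$ and $H_1\ge\phi_{\min}^r$. ∎

### 4.4. Proof of Theorem 2

Along a minimal path, each block passes from $\mathtt{TCAT}$ to $\mathtt{TTGT}$ through either $\mathtt{TTAT}$ or $\mathtt{TCGT}$. It contributes a factor $1$ to $\Phi$ in the first case and $\lambda$ in the second. Under $U$ these choices are independent and equally likely, so

$$
H_s=\Big(\frac{1+\lambda^s}2\Big)^{r/2},
\qquad
L^{1/2}(\tilde\Phi,U)=e^{-\eta r/2}.
$$

Here $\eta>0$ because $2(1+\lambda)-(1+\sqrt\lambda)^2=(1-\sqrt\lambda)^2$. Since $\mathcal E=O(r^2/n)=o(r)$, Theorem 3 gives

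$$
-2\log L^{1/2}(\pi,\mu)=\eta r+o(r). \tag{11}
$$

Jensen's inequality under $\pi$ yields

$$
-2\log L^{1/2}(\pi,\mu)\le D_{\mathrm{KL}}(\pi\|\mu)\le\log L^2(\pi,\mu).
$$

By (11) and Theorem 1, $D_{\mathrm{KL}}(\pi\|\mu)=\Theta(r)$.

The sample size follows by the standard fractional moment argument. Subadditivity of the square root, applied to (4), gives $\mathbb E\sqrt{\hat p/\tilde p}\le\sqrt N\,L^{1/2}(\pi,\mu)$. By Markov's inequality,

$$
\mathbb P\big(\hat p\ge(1-\epsilon)\tilde p\big)\le\sqrt{\frac N{1-\epsilon}}\;L^{1/2}(\pi,\mu).
$$

For $N=N^\star(\epsilon)$ the left side is at least $3/4$. Squaring and using (11) completes the proof. ∎

## 5. Conclusion

The bound of Mathews and Schmidler follows from the entrywise comparison (6) and one Taylor estimate. The two terms in its exponent come from the two cases of that estimate. At a mutated site the series starts at order $T$, and the relative correction is of order $T$. At an unmutated site the linear term is absent, and the correction is of order $T^2$. Orderings of the observed mutations are needed only to refine the factor $\phi_\star^{2r}$ and to prove the lower bound.

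We have not optimized the numerical constants. For a particular model, calculations such as those in [9, Section 4.4] may give smaller sample sizes. The product in (7) can also be evaluated numerically, since it involves only matrices of the size of the alphabet.
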